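# One Stochastic Constraint on a Binary Recourse Decision Makes Exact Stochastic Optimization NEXP-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Campos, Stamoulis and Weyland placed scenario-based stochastic optimization in $NP^{\#P[1]}$, assuming that solutions have short descriptions and that expected values have polynomially many bits. We determine how hard the problem becomes without these two assumptions, when stochastic constraints may involve the second-stage decisions. For exactly computable rational data, either assumption alone keeps the decision variant in PSPACE. With neither, it is NEXP-complete. This holds for a single vehicle trip, with no first-stage decision, one binary second-stage decision, one stochastic constraint, and a speed that is an affine function of independent fair coins. Equivalently, given positive integers $a_0,\dots,a_n$ and a rational $t$, all in binary, it is NEXP-complete to decide whether some of the $2^n$ fractions $1/(a_0+a_1s_1+\dots+a_ns_n)$, $s\in\{0,1\}^n$, add up to exactly $t$.

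**Keywords:** stochastic combinatorial optimization, computational complexity, stochastic constraints, unit fractions, probabilistically checkable proofs

## 1 Introduction

A few random variables generate exponentially many scenarios, and for this reason stochastic optimization is closely tied to counting. Two-stage stochastic linear programming is #P-hard [9, 11], even in very restricted cases [5]. De Campos, Stamoulis and Weyland [6] gave upper bounds for a general scenario-based model: comparing the costs of a solution with a threshold is in PP, and the decision variant is in $NP^{\#P[1]}$. They matched the second bound with a vehicle routing problem whose customers are dependent. They also asked which properties make such problems hard, and whether the dependencies are needed.

Their upper bounds use two assumptions. The first is that solutions have short descriptions. This is natural as long as each second-stage decision can be optimized within its own scenario. It is no longer automatic when a stochastic constraint ties the decisions of different scenarios together. The second is that the objective function and the constraints take values with polynomially many bits. In [6] this is regarded as a very mild condition, since it can be enforced by truncation. It is known that sums of rational weights can violate it [7], and Meiburg [14, Appendix K] has recently studied the exact comparison of such sums within the counting hierarchy.

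In this paper we show that dropping both assumptions raises the complexity all the way to nondeterministic exponential time. Our main result is that the following question is NEXP-complete under polynomial-time many-one reductions. Given positive integers $a_0,\dots,a_n$ and a rational $t$ in binary, is there a set $E\subseteq\{0,1\}^n$ with

$$\sum_{s\in E}\frac{1}{a_0+a_1s_1+\dots+a_ns_n}=t\;? \tag{1}$$

This is the exact decision variant of a stochastic program with independent random variables, one binary recourse variable and one stochastic constraint. It is therefore unconditionally outside NP, and the bounds of [6] extend to it only if $NP^{\#P}=\mathrm{NEXP}$. In contrast, for rational data each of the two assumptions alone gives membership in PSPACE. So truncation lowers the complexity of this problem, unless PSPACE = NEXP.

Familiar NEXP-complete problems draw their hardness from other sources. Succinct problems [15] take a circuit as input, and in succinct subset sum (see [8]) the circuit describes numbers of exponential length. Decentralized control [4] has several agents with different information. In (1) the input is a list of $n+2$ numbers, every term is short, and a single decision maker observes everything.

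Section 2 describes the model. Section 3 contains the upper bounds, together with an oracle relative to which the PP bound of [6] fails without the condition on the output. The hardness results are proved in Section 4 and discussed in Section 5.

## 2 The Stochastic Optimization Model

We use the scenario-based model of [6], with the second-stage decisions made explicit. The set of scenarios is $\mathcal S=\{0,1\}^n$, and $p:\mathcal S\to\mathbb Q$ gives their probabilities. A solution consists of a first-stage decision $x$ and a *policy* $y$, which selects a second-stage decision $y(s)$ for each scenario $s$. Scenarios and decisions are strings of polynomial length. A solution is *admissible* if a given polynomial-time predicate holds for $(x,s,y(s))$ for every $s$.

For $j=0,\dots,r$ we are given a function $k_j$ and a bound $b_j\in\mathbb Q$, and we put

$$f_j(x,y)=\sum_{s\in\mathcal S}p(s)\,k_j(x,s,y(s)).$$

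The objective function is $f_0$, and the stochastic constraints are $f_j\le b_j$ for $j\ge1$. The decision variant asks for an admissible solution with $f_j\le b_j$ for all $j\ge0$. Throughout, $p$ and the $k_j$ take rational values that are computed exactly, as fractions, in polynomial time. Weights that can only be approximated would already lead to undecidable problems [7].

In this setting the two assumptions of [6] take the following form, where $q$ is a fixed polynomial in the input size.

* **Short solutions.** Only policies computed by Boolean circuits of size at most $q$ are allowed.
* **Short outputs.** For every admissible solution, the numerator and denominator of each $f_j(x,y)$ have at most $q$ bits.

Truncating every term $p(s)k_j(x,s,y(s))$ after polynomially many binary digits yields a problem with short outputs.

## 3 General Upper Bounds

The following bounds use standard arguments. They show which features a NEXP-hard problem must have, unless PSPACE = NEXP.

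**Theorem 1.** *The decision variant of the model of Section 2 is*

*(i) in NEXP,*

*(ii) in PSPACE for problems with short outputs,*

*(iii) in PSPACE for problems with short solutions.*

*Proof.* For (i), guess the solution and add up the fractions exactly.

For (ii), enlarge $q$ so that it also bounds the lengths of the $b_j$. Then $f_j>b_j$ implies $f_j\ge b_j+2^{-2q}$. Let

$$S_j=\sum_s\big\lfloor 2^{2q+n}\,p(s)\,k_j(x,s,y(s))\big\rfloor .$$

Since $2^{2q+n}f_j-2^n<S_j\le 2^{2q+n}f_j$, we have $f_j\le b_j$ if and only if $S_j\le 2^{2q+n}b_j$. A nondeterministic machine can guess $x$ and then run through the scenarios, guessing and checking one decision at a time. It stores only the partial sums of the $S_j$, which needs polynomial space. Savitch's theorem gives the claim.

For (iii), iterated sums and products of integers are computable in logarithmic space [12]. Hence a sum of fractions can be compared with a bound in logarithmic space. Applied to an exponentially long list whose entries are recomputed on demand, this takes polynomial space. We do so for every $x$ and every circuit of size at most $q$, and check admissibility scenario by scenario. □

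One may hope that, for a single given solution, the PP bound of [6] holds without short outputs. Let $PP^{(pt)}_{\mathbb Q}$ be the class of problems that compare a sum of exponentially many polynomial-time computable fractions with a threshold. Whether it equals PP is left open in [7]. A theorem of Beigel rules out a relativizing proof of equality.

**Proposition 2.** *There is an oracle relative to which $PP^{(pt)}_{\mathbb Q}\ne PP$.*

*Proof.* Let $N=2^n$, let $p_1,\dots,p_N$ be the first $N$ primes, let $\Pi$ be their product, and put $p_0=1$. For $1\le j\le N$, the Chinese remainder theorem gives integers $\alpha_{j,i}$ with

$$\sum_{i=0}^N\frac{\alpha_{j,i}}{p_i}=\frac{(-2)^j}{\Pi},\qquad 0\le\alpha_{j,i}<p_i\ \ (i\ge1),\qquad|\alpha_{j,0}|\le N+1 .$$

The numbers $p_i$ and $\alpha_{j,i}$ have $O(n)$ bits, and one part of the oracle stores them. The other part stores bits $z_1,\dots,z_N$ for each $n$. The sum of the fractions $z_j\alpha_{j,i}/p_i$ is negative exactly when the largest $j$ with $z_j=1$ exists and is odd. The set of words $1^n$ for which the sum is nonnegative thus belongs to the relativized class $PP^{(pt)}_{\mathbb Q}$.

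Beigel [2] proved that no integer polynomial of degree $(\log N)^{O(1)}$, whose coefficients have absolute sum $2^{(\log N)^{O(1)}}$, represents this property of $z$ by its sign when $N$ is large. Once the other oracle bits are fixed, the number of accepting paths minus the number of rejecting paths of a PP machine on $1^n$ is such a polynomial. Each PP machine therefore errs for some $z$ at every large $n$. We diagonalize against the machines one after another. □

## 4 Hardness Results for the Single Trip Problem

We now show that Theorem 1(i) is matched by a problem with one vehicle and one trip.

### 4.1 Problem Definitions

There are $n$ customers, each present independently with probability $1/2$. Their parcels all go to one destination at distance 1. The speed of the vehicle falls linearly with its load. Writing $s_i=1$ if customer $i$ is absent, the speed is

$$V(s)=a_0+a_1s_1+\dots+a_ns_n .$$

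After observing $s$, a dispatcher decides whether to give the trip to a particular driver. The driver is paid by the hour and is guaranteed an expected working time of at least $b$.

**Problem 1 (Single Trip Problem – Optimization Variant).** Given positive integers $a_0,\dots,a_n$ and a rational $b$ in binary, find a policy $y:\{0,1\}^n\to\{0,1\}$ that minimizes $\mathbb E[y/V]$ subject to $\mathbb E[y/V]\ge b$.

**Problem 2 (Single Trip Problem – Decision Variant).** For the same input, decide whether some feasible policy has costs at most $b$.

Problem 2 is question (1) with $t=2^nb$ and $E=\{s:y(s)=1\}$. The same question arises for a driver who maximizes expected earnings under an upper limit on the expected working time.

Our starting point is the characterization of NEXP by probabilistically checkable proofs [1], in the form given by Ben-Sasson and Viola. A map between binary strings is a *projection* if each output bit is a constant, an input bit, or a negated input bit.

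**Theorem 3 ([3, Theorem 1.1], for exponential time).** *For every language in NEXP there is a polynomial-time algorithm that maps an input to projections $q_1,\dots,q_m:\{0,1\}^\ell\to\{0,1\}^\ell$ and a 3-CNF formula $\psi$ in $m$ variables, with the following properties. If the input is in the language, some $\pi:\{0,1\}^\ell\to\{0,1\}$ satisfies $\psi(\pi(q_1(z)),\dots,\pi(q_m(z)))$ for all $z\in\{0,1\}^\ell$. Otherwise, every $\pi$ violates this condition for at least half of the $z$.*

### 4.2 Hardness of the Decision Variant

Fix a language in NEXP and an input. We call the input *positive* if it belongs to the language and *negative* otherwise. The reduction is built on the identity

$$\frac1{(\Theta+u)(\Theta+v)}=\frac1{v-u}\left(\frac1{\Theta+u}-\frac1{\Theta+v}\right), \tag{2}$$

where $\Theta$ is a large integer. We read the unit fraction on the left as a flow of $1/(v-u)$ from node $u$ to node $v$. If flow is conserved at all inner nodes of a network, the sum of its fractions telescopes to a short number.

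We would like the converse to hold, so that one equation enforces exponentially many conservation laws. This would be the case if each $\Theta+v$ had a large prime factor of its own. However, $\Theta$ has to be chosen after the network is encoded, and it must be longer than that encoding. So we cannot select the nodes according to the factors of $\Theta+v$. We prove instead that conservation is enforced at *most* nodes, for every sufficiently large $\Theta$. The gap in Theorem 3 absorbs the remaining nodes.

**A packing problem with a gap:** Let $\psi$ have $c$ clauses, each padded to three literals by repetition. Taking the conjunction over all $z$ gives a formula $\Phi$ whose variables are the values of $\pi$. It has $M=c2^\ell$ clauses, counted with multiplicity. For a positive input $\Phi$ is satisfiable. For a negative input every assignment violates at least $M/(2c)$ clauses.

An *occurrence* is one of the $3M$ literal positions of $\Phi$. It is specified by $z$ and a literal position of $\psi$. For a given variable of $\Phi$ and a given position of $\psi$, the strings $z$ that produce this variable form a subcube or the empty set, because the $q_i$ are projections. We can therefore count the occurrences of a variable in polynomial time, and convert between an occurrence and its rank among them.

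Let $h$ be the least integer with $2^h\ge3M$. For $0\le j<h$, let $\rho_j$ move each occurrence forward by $2^j$ steps in the cyclic order of the occurrences of its variable. Each $\rho_j$ is a polynomial-time computable permutation. These permutations play the role of the expanders in the degree reduction of Papadimitriou and Yannakakis [16]. Put

$$d=6h+1\ge13,\qquad \gamma=\frac1{4cd}.$$

Both $d$ and $1/\gamma$ are polynomially bounded.

The *elements* of the packing problem are the $M$ clauses and the triples $(o,j,\beta)$, where $o$ is an occurrence, $0\le j<h$ and $\beta\in\{0,1\}$. There are $dM$ elements.

Treating the three occurrences of a clause as separate variables, there are seven ways to give them values $\beta_o$ that satisfy the clause. For each of these we form a *list* with $d$ entries. It consists of the clause itself and, for each of its occurrences $o$ and each $j$, the two triples

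$$(o,j,\beta_o)\qquad\text{and}\qquad(\rho_j(o),j,1-\beta_o).$$

There are $7M$ lists, and each element appears at most 14 times in all lists together. A *packing* is a set of lists whose entries, taken together, are all different.

**Lemma 4.** *For a positive input there is a packing with $M$ lists. For a negative input every packing has fewer than $(1-\gamma)M$ lists.*

*Proof.* Given a satisfying assignment, take for each clause the list that agrees with it. Exactly two of the chosen entries begin with a given pair $(o,j)$. They come from $o$ and from $\rho_j^{-1}(o)$. These two occurrences have the same value, so the entries differ in their last coordinate.

Now consider a negative input and a packing with $M-\mu$ lists. Its lists belong to different clauses, which we call covered, and they give values to the occurrences in those clauses. Give arbitrary values to the other $3\mu$ occurrences. If both $o$ and $\rho_j(o)$ lie in covered clauses, they have the same value, since otherwise an entry would be repeated. So $\beta_o\ne\beta_{\rho_j(o)}$ for at most $6\mu h$ pairs $(o,j)$.

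Identify the occurrences of one variable with $\mathbb Z_w$. Let $U$ be the set of those with the minority value, breaking ties arbitrarily. The average of $|(U+\tau)\setminus U|$ over $\tau\in\mathbb Z_w$ is $|U|(1-|U|/w)\ge|U|/2$. The quantity $|(U+\tau)\setminus U|$ is subadditive in $\tau$, and every $\tau$ is a sum of distinct powers $2^j$ with $j<h$. Hence

$$\sum_{j<h}|(U+2^j)\setminus U|\ge|U|/2 .$$

Summing over the variables shows that there are at most $12\mu h$ minority occurrences.

The assignment by majority satisfies every covered clause that has no minority occurrence. Thus $(1+12h)\mu\ge M/(2c)$. As $1+12h<2d$, we get $\mu>\gamma M$. □

**A network of unit fractions:** Number the lists $i=1,\dots,7M$ and the elements $\kappa=1,\dots,dM$ in the natural way, and put

$$K=d(7M+dM+1)\le3d^2M .$$

The nodes of the network are the integers $0,\dots,K$. Node $0$ is the source, node $K$ is the sink, and the others are *inner* nodes. The arcs are as follows, with parallel arcs allowed.

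| One arc for each | From | To | Capacity |
|---|---|---|---|
| list $i$ | $0$ | $di-1$ | $1$ |
| list $i$ (its *switch*) | $di-1$ | $di$ | $1$ |
| entry $\kappa$ of list $i$ | $di$ | $d(7M+\kappa)$ | $1/d$ |
| element $\kappa$ | $d(7M+\kappa)$ | $K$ | $1/d$ |

An arc from $u$ to $v$ has length $v-u$. Its capacity times its length is a positive integer, and we give the arc this many *items*. Each of them has the value $1/((\Theta+u)(\Theta+v))$.

A set of items defines a flow on each arc: the number of chosen items of the arc, divided by its length. This flow respects the capacities. A switch has a single item, so it carries either 0 or 1. Let $e_v$ be the outflow minus the inflow at node $v$. By (2), and because $(K-u)-(K-v)$ is the length of an arc from $u$ to $v$, we have

$$\text{total value}=\sum_{v=0}^K\frac{e_v}{\Theta+v},\qquad \text{number of items}=\sum_{v=0}^K(K-v)\,e_v . \tag{3}$$

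Our target is the value of a flow of $M$ units from the source to the sink,

$$t=\frac M\Theta-\frac M{\Theta+K}=\frac{MK}{\Theta(\Theta+K)} .$$

**Enforcing conservation at most nodes:** The next lemma rests on a classical idea, used for instance by Erdős [10]: small primes account for only a small part of a product of large consecutive integers.

**Lemma 5.** *Let $K,\Theta\ge2$ be integers and let $\Lambda=\operatorname{lcm}(1,\dots,K)$. Let $e_0,\dots,e_K$ be rationals whose denominators divide $\Lambda$, with $\sum_v e_v/(\Theta+v)=0$. Then there are at most $8K\ln^2K/\ln\Theta$ indices $v\ge1$ for which the numerator of $e_v$ is nonzero and has absolute value at most $\sqrt\Theta$.*

*Proof.* Put $g_v=\gcd(\Theta+v,\Lambda)$. Take an index as in the statement and write $e_v=\alpha/\alpha'$ in lowest terms. Let $R$ be the least common multiple of the numbers $\Theta+u$ with $u\ne v$. Multiplying the equation by $\alpha'\Lambda R$ shows that $\Theta+v$ divides $\alpha\Lambda R$.

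A prime power that divides both $\Theta+v$ and $R$ divides some nonzero difference $u-v$, and hence divides $\Lambda$. So $\gcd(\Theta+v,R)$ divides $g_v$. It follows that

$$\Theta+v\le|\alpha|\cdot\gcd(\Theta+v,\Lambda)\cdot\gcd(\Theta+v,R)\le\sqrt\Theta\,g_v^2 ,$$

and therefore $\ln g_v\ge\frac14\ln\Theta$.

On the other hand, a prime power $p^a\le K$ divides at most $\lceil K/p^a\rceil\le2K/p^a$ of the numbers $\Theta+1,\dots,\Theta+K$. Thus

$$\sum_{v=1}^K\ln g_v\le\sum_{p^a\le K}\frac{2K}{p^a}\ln p\le2K\ln K\sum_{i=2}^K\frac1i\le2K\ln^2K .$$

Dividing by $\frac14\ln\Theta$ gives the bound. □

From now on we require

$$\ln\Theta\ge408\,d^2\ln^2K/\gamma . \tag{4}$$

The right-hand side is polynomially bounded.

**Lemma 6.** *For a positive input, some set of $MK$ items has total value $t$. For a negative input there is no such set.*

*Proof.* For a positive input take a packing with $M$ lists. Choose all items on the arcs that belong to these lists, and all items on the arcs from their elements to the sink. Then $e_0=M$, $e_K=-M$, and $e_v=0$ at every inner node. The first claim follows from (3).

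Conversely, suppose that $MK$ items have total value $t$. Call an inner node *faulty* if $e_v\ne0$, and let $\nu$ be the number of faulty nodes.

All arc lengths are at most $K$, so the denominator of every $e_v$ divides $\Lambda$. An inner node meets at most $\max(d+1,15)\le d+2$ arcs, and its inflow and outflow both lie in $[0,2]$. At an inner node we therefore have $|e_v|\le2$, and the numerator of $e_v$ has absolute value at most $2K^{d+2}$. By (4), this is at most $\sqrt\Theta$. We apply Lemma 5 to the sequence $e_0-M,e_1,\dots,e_{K-1},e_K+M$ and obtain

$$\nu\le\frac{8K\ln^2K}{\ln\Theta}\le\frac{24\,d^2M\ln^2K}{\ln\Theta}\le\frac{\gamma M}{17}.$$

The second identity in (3) gives $MK\le Ke_0+2\nu K$, so the source sends out at least $M-2\nu$ units. If the node $di-1$ is not faulty, the switch of list $i$ carries exactly what this node receives. If it is faulty, it receives at most one unit. Hence at least $M-3\nu$ switches carry one unit.

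Among their lists, discard list $i$ if the node $di$ is faulty or if the node of one of its entries is faulty. Each faulty node eliminates at most 14 lists, so at least $M-17\nu\ge(1-\gamma)M$ lists remain.

For a remaining list, one unit leaves the node $di$ along $d$ arcs of capacity $1/d$, so all these arcs are full. The node of each of its entries is not faulty, and so receives at most $1/d$ in total. Consequently no entry is repeated among the remaining lists. They form a packing, and by Lemma 4 the input is positive. □

**Representing the items by scenarios:** It remains to obtain the items from a single affine function of independent coins. Give each item a unique name of fixed polynomial length, consisting of its arc and its number on that arc. In polynomial time we can build a circuit of NAND gates that tests whether a string is such a name. For an item on an arc from $u$ to $v$, the circuit also outputs $u+v$ and $uv$ in binary. We may assume that every input feeds a gate. This circuit does not depend on $\Theta$.

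We encode the circuit by one linear equation, as in the classical reduction to subset sum [13]. Introduce a binary variable for every input and every gate, and one slack variable for every gate. A gate with inputs $w,w'$, output $w''$ and slack $\sigma$ receives the equation

$$w+w'+2w''+\sigma=3 .$$

For given $w,w'$ it has exactly one binary solution, and in that solution $w''=\mathrm{NAND}(w,w')$. One more equation sets the result of the test to 1. All left-hand sides lie between 0 and 5, so we can combine the equations as the digits of a number in base 6.

Let $s\in\{0,1\}^n$ collect all the variables. We have obtained an integer affine function $L(s)$, in which every variable has a positive coefficient, whose zeros correspond bijectively to the items. The output wires give linear functions $P(s)$ and $Q(s)$ with nonnegative integer coefficients, which equal $u+v$ and $uv$ at these zeros.

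Let $H$ be an integer of polynomial length that is at least $2^n$, at least $MK^2$, and at least all values of $|L|$, $P$ and $Q$ on the cube. Choose a power of two $D>11H^4$, of polynomial length, such that $\Theta=D^3$ satisfies (4). We define the speed by

$$V(s)=D^6+D^5L(s)+D^3P(s)+Q(s). \tag{5}$$

Its coefficients $a_0,\dots,a_n$ are positive integers. At a zero of $L$ we have $V(s)=(\Theta+u)(\Theta+v)$, so $1/V(s)$ is the value of the corresponding item. The other scenarios are excluded by the second-order term in the expansion of $1/V$.

**Lemma 7.** *If $\sum_{s\in E}1/V(s)=t$, then $L$ vanishes on $E$ and $|E|=MK$.*

*Proof.* Write $V/D^6=1+\lambda+\eta$, where $\lambda=L/D$ and $0\le\eta\le2H/D^3$. Since $|\lambda|\le1/2$,

$$\left|\frac{D^6}{V}-(1-\lambda+\lambda^2)\right|\le4\eta+2|\lambda|^3\le\frac{10H^3}{D^3}.$$

Moreover $D^6t=MK/(1+K/D^3)$, which differs from $MK$ by at most $H/D^3$. We sum over the at most $H$ scenarios in $E$ and multiply by $D^2$. This gives

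$$\left|D^2\big(|E|-MK\big)-D\sum_{s\in E}L(s)+\sum_{s\in E}L(s)^2\right|\le\frac{11H^4}{D}<1 .$$

The expression between the bars is an integer, so it is zero. In particular $D$ divides $\sum_{s\in E}L(s)^2$. This sum lies between 0 and $H^3<D$, so it is zero too. Hence $L$ vanishes on $E$, and then $|E|=MK$. □

**Completing the reduction:** The reduction outputs the coefficients of (5) and the bound $b=2^{-n}t$. These are computable in polynomial time, since the network itself is never written down.

For a positive input, Lemma 6 gives a set of items of total value $t$, and the corresponding scenarios solve (1). Conversely, by Lemma 7 every solution of (1) corresponds to a set of $MK$ items of total value $t$. By Lemma 6 the input is then positive. Together with Theorem 1(i), this proves our main result.

**Theorem 8.** *The decision variant of the Single Trip Problem, or equivalently question (1), is NEXP-complete under polynomial-time many-one reductions.*

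By the time hierarchy theorems, the problem is not in NP. Moreover, for some $\varepsilon>0$ it cannot be solved in time $O(2^{N^\varepsilon})$ on inputs of length $N$. The same construction covers two variations.

**Corollary 9.** *The following problems are NEXP-complete.*

*(i) Problem 2 for policies that depend only on the speed $V(s)$.*

*(ii) Given $V$ as in Problem 1 and rationals $b,\alpha$, decide whether the following chance-constrained linear program, with one continuous recourse variable $z(s)\ge0$, has a solution of costs at most $b$:*

$$\min\ \mathbb E[z]\quad\text{subject to}\quad\mathbb E[z]\ge b,\qquad\mathbb E[Vz]\le\alpha,\qquad\Pr(Vz\ge1)\ge\alpha .$$

*Proof.* For (i), membership is clear, and we only have to check that the policy built for a positive input depends on the speed alone. By the choice of $D$, the number (5) determines $L$, $P$ and $Q$. It therefore determines whether $s$ is an item and, if so, the endpoints of its arc. Our policy takes all or none of the items of each arc. Parallel arcs come only from lists with a repeated entry, and such lists are not in the packing.

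For (ii), put $\alpha=2^{-n}MK$. The last two constraints make Markov's inequality tight, which forces $Vz\in\{0,1\}$ in every scenario. So $z=y/V$ for a binary policy $y$. Conversely, every solution of (1) has $MK$ scenarios by Lemma 7, and thus yields a feasible $z$ of costs $b$. For membership in NEXP, guess the scenarios in which $Vz\ge1$ is required and solve the remaining linear program of exponential size. □

### 4.3 Hardness of the Optimization Variant

Listing a policy takes exponential time for trivial reasons. The meaningful questions are whether an optimal policy can be stored as a small circuit, and whether its decision can be computed on demand once the scenario is known. Both have a negative answer, unless PSPACE = NEXP.

**Theorem 10.** *Each of the following statements about the Single Trip Problem implies PSPACE = NEXP.*

*(i) Every feasible instance has an optimal policy computed by a circuit of polynomial size.*

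*(ii) A polynomial-space algorithm maps an instance and a scenario to a decision, and for every feasible instance these decisions form an optimal policy.*

*Proof.* An instance of Problem 2 has the answer yes exactly when it is feasible and its optimal policies have costs $b$. Under (i), the answer does not change if we allow only short solutions, so Theorem 1(iii) applies. Under (ii), we run the algorithm to produce the fractions $y(s)/V(s)$ on demand, and test in polynomial space whether their sum equals $2^nb$, as in the proof of Theorem 1(iii). In both cases Problem 2 is in PSPACE, and Theorem 8 gives the conclusion. □

## 5 Discussion and Conclusions

We have shown that the upper bounds of [6] cannot be freed of both their assumptions, unless $NP^{\#P}=\mathrm{NEXP}$. Without them, guessing the whole policy is optimal in terms of complexity classes. This happens with independent customers, no routing decision and no first stage. Our results are consistent with the theorems of [6], whose hypotheses the Single Trip Problem does not satisfy.

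The construction identifies a source of hardness different from counting. When exponentially many denominators occur, one equation between expected values can encode exponentially many conditions on the policy. Both exactness and large numbers are needed for this. After truncation to polynomially many bits the problem is in PSPACE. The same holds if the $a_i$ are given in unary, because the speeds then have a common multiple of polynomial length. Truncation may well be adequate in practice, but no polynomial-time transformation to instances with short outputs preserves all answers, unless PSPACE = NEXP.

Three questions remain. Our instances contain many scenarios with the same speed, and we do not know whether (1) stays NEXP-complete when all $2^n$ denominators are different. It would also be interesting to know whether Euclidean distances can play the role that fractions play here. Finally, Proposition 2 leaves the unrelativized relation between $PP^{(pt)}_{\mathbb Q}$ and PP open.
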